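\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Ts}{\mathbb{T}}
\newcommand{\Ds}{\mathbb{D}}
\newcommand{\Rs}{\mathbb{R}}
\newcommand{\Cs}{\mathbb{C}}
\newcommand{\Zs}{\mathbb{Z}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\hd}{d_{\Ds}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{The optimal worst-case $L^1$ rate for rational approximation\\ of minimum discrimination information spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
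\maketitle

\begin{abstract}
Among the scalar spectral densities that reproduce the output covariance of a filter bank, the one selected by the principle of minimum discrimination information is in general not rational. Zorzi proposed to approximate it by minimizers of Alpha divergences, which are rational and reproduce the same covariance. We determine how well any rational spectral density can do this. Let $N$ be the rank of the state matrix of the bank. For every bank and every coercive rational prior, the least relative $L^1$ error at degree $2N\nu$, in the worst case over the feasible covariances, is $(H+o(1))^\nu$, where $H\approx1/9.28903$ is Halphen's constant. Our upper and lower bounds are uniform in the dimension and the poles of the bank. The lower bound does not depend on the prior, and the upper bound depends on it only through its degree and the ratio of its maximum to its minimum. By comparison, the error of the Alpha solutions has exact order $1/\nu$ for generic data.
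\end{abstract}

\section{Introduction}

We study the order that a rational model needs in order to reproduce a minimum discrimination information spectral estimate. The setting is that of \cite{Z}. A real scalar stationary process drives a filter bank $G(z)=(zI-A)^{-1}B$, where $A\in\Rs^{n\times n}$ is stable, $B\in\Rs^n$, the pair $(A,B)$ is reachable and $n>1$. Spectral densities are functions of $z=e^{j\vartheta}$ on the unit circle $\Ts$ which are even in $\vartheta$, bounded, and coercive (bounded away from zero). An integral with no domain is taken over $\Ts$ against $\de\vartheta/2\pi$. The data are a rational prior density $\Psi$ and an output covariance $\Sigma$. We call $\Sigma$ \emph{feasible} if the set $\Ic_\Sigma$ of spectral densities satisfying
\begin{equation}\label{mom}
\int G\Phi G^*=\Sigma
\end{equation}
is not empty. THREE-like methods \cite{BGL,GL} estimate the spectrum by the element of $\Ic_\Sigma$ nearest to $\Psi$.

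The principle of minimum discrimination information (MinxEnt) measures nearness by $\int\Phi\log(\Phi/\Psi)-\Phi+\Psi$. For each feasible $\Sigma$ the minimizer exists, is unique, and has the form
\begin{equation}\label{minx}
\Phi_\infty=\Psi e^{-G^*\Lambda G}
\end{equation}
with $\Lambda$ real and symmetric. Conversely, each density (\ref{minx}) is the MinxEnt solution for its own covariance; see \cite[Section 6]{Z} and \cite{G}. In general (\ref{minx}) is not the spectrum of a finite-dimensional model.

Zorzi \cite{Z} showed that, for each integer $\nu\ge1$, the Alpha divergence with $\alpha=1-1/\nu$ has a unique minimizer in $\Ic_\Sigma$. It is the element of $\Ic_\Sigma$ of the form
\begin{equation}\label{alpha}
\Phi_\nu=\Psi\left(1+\tfrac1\nu G^*\Lambda_\nu G\right)^{-\nu},\qquad 1+\tfrac1\nu G^*\Lambda_\nu G>0 .
\end{equation}
Its degree as a rational function of $z$ is at most $\deg\Psi+2n\nu$. On numerical evidence he conjectured that $\Phi_\nu\to\Phi_\infty$, and he proposed $\Phi_\nu$ as a rational substitute for the MinxEnt solution. The Beta and Tau families \cite{Zb,Zt} rest on the same approximation $(1+x/\nu)^{-\nu}$ of $e^{-x}$. For the approximation of $\Phi_\infty$ within $\Ic_\Sigma$, we know of no earlier error bound that is uniform in the data, and of no lower bound for general rational approximants.

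Much better approximations of $e^{-x}$ are known \cite{CMV}. Let $\mathcal E_\nu$ be the least uniform error on $\Rs_+=[0,\infty)$ of a real rational function of degree at most $\nu$. Gonchar and Rakhmanov \cite{GR} proved that
\begin{equation}\label{GR}
\lim_{\nu\to\infty}\mathcal E_\nu^{1/\nu}=H=1/9.28902549\ldots,
\end{equation}
and Aptekarev \cite{Ap} refined this to $\mathcal E_\nu\sim2H^{\nu+1/2}$. Stahl and Schmelzer \cite{SS} extended (\ref{GR}) to $u_0+u_1e^{-x}$ with fixed rational $u_0,u_1$; see also \cite{S}. Nakatsukasa and Trefethen \cite{NT} found the same constant for high powers of $x$.

These results do not settle our problem. Put $Q=G^*\Lambda G$. Substituting $Q-\min Q$ in the best approximant gives an error of about $H^\nu\max e^{-Q}$, whereas the power of the spectrum is comparable to $\int e^{-Q}$. The ratio of the maximum to the integral is unbounded even for a fixed bank, and a peak that is negligible in height may carry most of the power. The substitution also violates (\ref{mom}), and may violate positivity.

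Our aim is to show that $H$ is nevertheless the optimal worst-case rate, for every bank and every prior. The main step is a theorem of independent interest. If $Q$ is any even rational function of degree $2N$, real and finite on $\Ts$, then $e^{-Q}$ has a rational majorant of degree at most $2N\nu$ with relative $L^1$ error at most $(H+o(1))^\nu$, where $o(1)$ depends neither on $Q$ nor on $N$. We then restore (\ref{mom}) with no loss in the rate.

\section{Approximation problem and optimal rate}

Put $N=\operatorname{rank}A$ and $\kappa=\max\Psi/\min\Psi$. By reachability, $N$ is $n$ or $n-1$. Define
\[
\Vc=\{G^*\Lambda G\;|\;\Lambda\hbox{ real symmetric}\},\qquad \Pc=\Rs+\Vc,\qquad p_A(z)=\det(zI-A).
\]
The entries of $p_AG$ form a basis of the polynomials of degree less than $n$. Hence $|p_A|^2\Vc$ consists of all real even trigonometric polynomials of degree less than $n$. Since $|p_A|^2$ has degree $n$ exactly when $A$ is invertible,
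\begin{equation}\label{P}
\Pc=\{p/|p_A|^2\;|\;p\hbox{ is a real even trigonometric polynomial of degree at most }N\}.
\end{equation}
The elements of $\Pc$ thus have degree at most $2N$, and $\deg\Phi_\nu\le\deg\Psi+2N\nu$.

\begin{problem}
Given $G$ and $\Psi$, find the rate of decay of
\[
E(d)=\sup_{\Sigma\ \mathrm{feasible}}\ \inf\left\{\frac{\int|\Phi-\Phi_\infty|}{\int\Phi_\infty}\;\Big|\;\Phi\in\Ic_\Sigma\hbox{ rational},\ \deg\Phi\le d\right\}.
\]
\end{problem}

The ratio in this definition bounds the error in every covariance lag, and in the power of every frequency band, as a fraction of the total power.

\begin{theorem}\label{main}
Let $0<q_-<H<q_+<1$. There is $\nu_0$, depending only on $q_-$ and $q_+$, such that for every $n>1$, every bank $G$, every rational prior $\Psi$ and every integer $\nu\ge\nu_0$,
\begin{equation}\label{bounds}
E(2N\nu)\ge q_-^{\nu},\qquad\qquad E(\deg\Psi+2N\nu)\le\kappa\,q_+^{\nu}.
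\end{equation}
The lower bound remains true if the approximants are only required to be rational, of degree at most $2N\nu$, and real on $\Ts$.
\end{theorem}

Since $E$ is nonincreasing, it follows that $E(d)^{2N/d}\to H$ for each $G$ and $\Psi$. Equivalently, the least degree that guarantees accuracy $\varepsilon$ for all feasible covariances is
\[
\left(\frac{2}{\log(1/H)}+o(1)\right)N\log\frac1\varepsilon\quad\hbox{as }\varepsilon\to0,\qquad \frac{2}{\log(1/H)}\approx0.8973 .
\]

Section \ref{sec:exp} derives two consequences of (\ref{GR}). The lower bound is proved in Section \ref{sec:low}. The upper bound is proved first without the constraint (\ref{mom}), in Section \ref{sec:maj}, and then with it, in Section \ref{sec:mom}.

\section{The exponential on the half-line}\label{sec:exp}

We need one version of (\ref{GR}) off the real axis and one in $L^1$. Both come from Hankel matrices, whose use in this problem goes back to Trefethen and Gutknecht \cite{TG}. We rely on the balanced truncation bound \cite{Gl}, carried to discrete time by the bilinear map: if $f$ is a real stable transfer function with Hankel singular values $s_1\ge s_2\ge\dots$, then there is a real stable $f_k$ of degree at most $k$ with $|f-f_k|\le2\sum_{i>k}s_i$ on $|\zeta|\ge1$. Let $\Ds$ be the open unit disc.

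\begin{lemma}\label{hankel}
Let $p$ be a real even trigonometric polynomial of degree at most $m$. Suppose that $\int|p-\rho|\le\varepsilon$ for a rational $\rho$ with at most $k$ poles in $\Ds$. Then for each $\lambda\ge1$ there is a real rational function of $\zeta+1/\zeta$, of degree at most $k$ in that variable, which differs from $p(\zeta)$ by at most $4m^2\lambda^{2m}\varepsilon$ on $1/\lambda\le|\zeta|\le\lambda$.
\end{lemma}

\begin{proof}
Let $p_l$ be the Fourier coefficients of $p$. By Kronecker's theorem, the Hankel matrix of the negative Fourier coefficients of $\rho$ has rank at most $k$. Its leading $m\times m$ block differs entrywise by at most $\varepsilon$ from $[p_{i+l-1}]_{i,l=1}^m$. The latter matrix therefore has $s_{k+1}\le m\varepsilon$.

The Hankel matrix of $f(\zeta)=\sum_{l=1}^mp_l\lambda^l\zeta^{-l}$ is obtained from it by diagonal scaling. So it has $s_{k+1}\le m\lambda^{2m}\varepsilon$ and rank at most $m$. Since $p(\zeta)=p_0+f(\lambda\zeta)+f(\lambda/\zeta)$, the function $p_0+f_k(\lambda\zeta)+f_k(\lambda/\zeta)$ satisfies the error bound. It has degree at most $2k$ and is invariant under $\zeta\mapsto1/\zeta$, so it has the required form.
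\end{proof}

We use the change of variable
\[
w=\nu\tan^2\frac\vartheta2=\nu\,\frac{2-\zeta-1/\zeta}{2+\zeta+1/\zeta},\qquad\zeta=e^{j\vartheta},
\]
and put $g_\nu(\vartheta)=e^{-w}$. There is an absolute integer constant $C_0$ such that, for large $\nu$, the Fourier partial sum $p^{(\nu)}$ of $g_\nu$ of order $C_0\nu$ satisfies
\begin{equation}\label{four}
|g_\nu-p^{(\nu)}|\le e^{-4\nu}\quad\hbox{on }\Ts .
\end{equation}
To see this, consider $\int g_\nu''e^{jl\vartheta}$ with $l>0$. Where $\tan^2(\vartheta/2)\ge7$, the integrand is at most $e^{-5\nu}$ in modulus. Replace the remaining interval by the other three sides of a rectangle of fixed height $h>0$, chosen so that $\re\tan^2(\vartheta/2)\ge6$ on the vertical sides. This gives $l^2|\hat g_\nu(l)|\le C(e^{-5\nu}+e^{C\nu-hl})$, and summing over $l>C_0\nu$ proves (\ref{four}). Observe that $e^{-4}<H$.

Write $D(w)$ for the distance from $w\in\Cs$ to $\Rs_+$.

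\begin{lemma}\label{model}
Let $H<q<1$. There is $\delta\in(0,1/10]$ such that for all large $\nu$ some real rational function $r$ of degree at most $\nu$ satisfies
\[
|r(w)-e^{-w}|\le q^\nu\ \hbox{ if }D(w)\le\delta\nu,\qquad\quad |r(w)|\le q^\nu\ \hbox{ if }|w|\ge\nu/\delta .
\]
\end{lemma}

\begin{proof}
Take $H<q_1<q_2<q$, and $\lambda>1$ with $\lambda^{2C_0}q_1<q_2$. By (\ref{GR}) and (\ref{four}), Lemma \ref{hankel} applies to $p^{(\nu)}$ with $k=\nu$ and $\varepsilon=q_1^\nu$. It yields $r$ with $|r(w)-e^{-w}|\le q_2^\nu$ on $\Rs_+$. On the annulus we have $|p^{(\nu)}|\le2\lambda^{C_0\nu}$ by the maximum principle. Hence $|r(\nu x)|\le e^{C\nu}$ for $x$ in a fixed neighbourhood of $[0,\infty]$ in the Riemann sphere.

Apply the two-constants theorem to $r(\nu x)$ in a small neighbourhood of $\infty$ slit along $\Rs_+$. We get $|r(\nu x)|\le q^\nu/2$ for $|x|\ge x_1$, with $x_1\ge10$ independent of $\nu$. Apply it again to $r(\nu x)-e^{-\nu x}$ in a bounded neighbourhood of $[0,x_1]$ slit along that interval. We get the bound $q^\nu$ within a fixed distance $\delta\le1/x_1$ of $[0,x_1]$. Finally, for $\re x\ge x_1$ both $|r(\nu x)|$ and $|e^{-\nu x}|$ are at most $q^\nu/2$.
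\end{proof}

\begin{lemma}\label{gauss}
Let $0<q<H$. For all large $\nu$, every real rational $\rho$ of degree at most $2\nu$ satisfies $\int_\Rs|e^{-x^2}-\rho(x)|\,\de x\ge q^\nu$.
\end{lemma}

\begin{proof}
Suppose that the inequality fails. Then $\rho$ has no pole on $\Rs\cup\{\infty\}$, and at most $\nu$ poles in each half-plane. Substitute $x=\sqrt\nu\tan(\vartheta/2)$, for which $\de\vartheta/2\pi\le\de x$. By (\ref{four}) and Lemma \ref{hankel} with $\lambda=1$, we obtain $\mathcal E_\nu\le(4C_0^2\nu^2+1)(q^\nu+e^{-4\nu})$. For large $\nu$ this contradicts (\ref{GR}).
\end{proof}

\section{Lower bound}\label{sec:low}

We construct MinxEnt solutions with $N$ narrow Gaussian peaks of asymptotically equal power. By (\ref{P}), the function $Q_0=(1-\cos N\vartheta)/|p_A|^2$ belongs to $\Pc$. It vanishes at the $N$ points $\vartheta_i=2\pi i/N$, where $Q_0\sim\beta_i(\vartheta-\vartheta_i)^2$ with $\beta_i>0$, and it is positive elsewhere. Interpolation in the variable $\cos\vartheta$ gives $Q_1\in\Pc$ with $\Psi e^{-Q_1}=\sqrt{\beta_i}$ at each $\vartheta_i$. Put
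\[
\Omega_\lambda=\Psi e^{-Q_1-\lambda Q_0},\qquad\lambda>0 .
\]
Each $\Omega_\lambda$ is a positive multiple of a MinxEnt solution, and such a factor does not affect relative errors. The next theorem, applied with $q_-<q<H$, therefore gives the lower bound in Theorem \ref{main}.

\begin{theorem}
Let $q$ and $\nu$ be as in Lemma \ref{gauss}. Suppose that for every $\lambda$ there is a rational $R_\lambda$ of degree at most $2N\nu$, real on $\Ts$, with $\int|R_\lambda-\Omega_\lambda|\le\varepsilon\int\Omega_\lambda$. Then
\[
\varepsilon\ge\frac{q^\nu}{\sqrt\pi\,(2\nu+1)} .
\]
\end{theorem}

\begin{proof}
On the arc $|\vartheta-\vartheta_i|<\pi/N$ use the variable $x=2\sqrt{\lambda\beta_i}\tan((\vartheta-\vartheta_i)/2)$, which is a M\"obius function of $z$. As $\lambda\to\infty$, we have $\Omega_\lambda/\sqrt{\beta_i}\to e^{-x^2}$ and $\sqrt{\lambda\beta_i}\,\de\vartheta/\de x\to1$ pointwise. Laplace's method gives $\sqrt\lambda\int_{-\pi}^\pi\Omega_\lambda\,\de\vartheta\to N\sqrt\pi$.

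Write $R_\lambda/\sqrt{\beta_i}$ as a ratio of coprime real polynomials in $x$, and normalize their joint coefficient vector to unit length. Along a sequence $\lambda\to\infty$ these vectors converge for every $i$. Off a finite set, the ratios then converge to a real rational function $\rho_i$ or to $\infty$. Fatou's lemma excludes $\infty$ and gives
\[
\sum_{i=1}^N\int_\Rs|e^{-x^2}-\rho_i(x)|\,\de x\le\varepsilon N\sqrt\pi .
\]
In particular $\rho_i(\infty)=0$, so all poles of $\rho_i$ are finite. By Hurwitz's theorem for the denominators, at least $\deg\rho_i$ poles of $R_\lambda$ tend to $e^{j\vartheta_i}$. Hence $\sum_i\deg\rho_i\le2N\nu$, and at least $N/(2\nu+1)$ indices have $\deg\rho_i\le2\nu$. Apply Lemma \ref{gauss} to each of them.
\end{proof}

\section{Upper bound without the moment constraint}\label{sec:maj}

\begin{theorem}\label{majorant}
Let $H<q<1$. There is $\nu_1$, depending only on $q$, with the following property. Let $N\ge1$ and $\nu\ge\nu_1$ be integers, and let $Q$ be a rational function of degree at most $2N$ which is real, finite and even on $\Ts$. Then there is a rational function $R$ of degree at most $2N\nu$, real and even on $\Ts$, such that
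\[
R\ge e^{-Q}\ \hbox{ on }\Ts,\qquad\quad\int(R-e^{-Q})\le q^\nu\int e^{-Q}.
\]
\end{theorem}

Since $q$ is arbitrary, it suffices to obtain degree $2N(\nu+C\sqrt\nu)$ and relative error $C\nu q^\nu$. In this section $C$ denotes positive constants that depend only on $q$, and $\nu$ is large in terms of $q$ alone.

For each real $c$, the function $e^{-c}r(Q-c)$ approximates $e^{-Q}$ within $e^{-c}q^\nu$ where $Q\ge c$. A peak of width $y$ tolerates an error of order $q^\nu/y$. We shall therefore take $c\approx\log y$ at distance $y$ from $\Ts$, and glue these approximants together. The work lies in showing that each pole of $r$ still produces only about $N$ poles in $\Ds$, and that the gluing costs few additional poles. The gluing is in the spirit of pseudoanalytic extension \cite{Dy}, and the averaging over a shift is the device of \cite{HM}.

The case of constant $Q$ is trivial. Otherwise, the poles of $Q$ are symmetric with respect to $\Ts$. After decreasing $N$ and adding a constant to $Q$, we may assume
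\[
\deg Q=2N,\qquad\int e^{-Q}=N .
\]
By the argument principle, $Q$ takes each nonreal value exactly $N$ times in $\Ds$. Put
\[
y=1-|z|^2,\qquad\ell=\log y,\qquad V=Q-\ell,\qquad\de\sigma=y^{-2}\,\de^2z,
\]
where $\de^2z$ is planar Lebesgue measure. Let $\hd$ be the hyperbolic distance, with line element $2|\de z|/y$, and let $U(a,t)$ be the closed hyperbolic ball of centre $a$ and radius $t$. We have $|\nabla\ell|\le2/y$ and $\Delta\ell=-4/y^2$. In particular $\ell$ is $1$-Lipschitz for $\hd$. Moreover $\sigma(U(a,t))=\pi\sinh^2(t/2)$.

Take $\delta$ and $r$ from Lemma \ref{model}, and set $T=\delta\nu/9$ and $M=18/\delta^2+2$, so that $(M-2)T=2\nu/\delta$. For $m=0,1,\dots$ define
\[
\Ac_m=\{z\in\Ds\;|\;5T\le D(V(z))\le MT,\ \ |V(z)|\le(M+m)T\}.
\]
These sets are compact, because $V\to\infty$ at $\Ts$ and at the poles of $Q$.

\begin{lemma}\label{cover}
There is a set $\Zc\subset\Ds$ of at most $CN$ points, closed under conjugation, such that $\hd(z,\Zc)\le C(m+1)$ for all $m$ and all $z\in\Ac_m$. Consequently $\sigma(\Ac_m)\le Ne^{C(m+1)}$.
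\end{lemma}

\begin{proof}
Consider the lattice points $\omega=T(k/4+j(l+1/2))$, with $k,l\in\Zs$ and $|l|\le M+1$. Let $S_\omega$ be the open disc of centre $\omega$ and radius $2T$. A \emph{root} is a point $a\in\Ds$ such that $\omega=Q(a)$ is a lattice point. Call it \emph{regular} if $Q$ is injective on the component of $Q^{-1}(S_\omega)$, in the Riemann sphere, that contains $a$. Call it \emph{ramified} otherwise.

By the Riemann--Hurwitz formula, a component on which $Q$ has degree $k\ge2$ contains at least $k-1\ge k/2$ critical points. There are $4N-2$ critical points, and each critical value lies in a bounded number of discs $S_\omega$. So there are at most $CN$ ramified roots, counted with multiplicity. Let $b_0$ be the Blaschke product with these zeros.

Let $a$ be regular, and let $\varphi$ be the inverse branch of $Q$ on $S_\omega$ with $\varphi(\omega)=a$. The disc $|w-\omega|<T/2$ misses $\Rs$, so $\varphi$ maps it into $\Ds$. By the Schwarz--Pick lemma, the roots $a^\pm=\varphi(\omega\pm T/4)$ satisfy $\hd(a,a^\pm)\le\log3$. Both maps $a\mapsto a^\pm$ are injective, and $(a^\pm)^\mp=a$ whenever $a^\pm$ is regular. The regular roots thus split into maximal chains $\dots,a^-,a,a^+,\dots$

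If a chain has a first element $a$, then $a^-$ is ramified. Over each row of the lattice, at most $N$ chains have no first element. Hence there are at most $CN$ chains. Along a chain, $\re V$ increases by at least $T/4-\log3\ge T/8$ at each step. Let $\Zc_1$ consist of one minimizer of $|\re V|$ from each chain. Then
\begin{equation}\label{chain}
\hd(a,\Zc_1)\le16\log3\cdot|V(a)|/T\quad\hbox{for every regular root }a .
\end{equation}

Now let $z\in\Ac_m$, and choose a lattice point with $|Q(z)-\omega|\le T$. Let $O$ be the component of $Q^{-1}(S_\omega)$ containing $z$. Let $b_O$ be the Blaschke product formed with the zeros of $Q-\omega$ in $O\cap\Ds$, and let $h$ be the Poisson integral of the indicator of $O\cap\Ts$. The function $\log(2T|b_O|/|Q-\omega|)$ is harmonic in $O\cap\Ds$. Its boundary values are at most $0$ on $\partial O$. They are at most $\log4$ on $O\cap\Ts$, because $|\im\omega|\ge T/2$. By the maximum principle it is at most $h\log4$, whence $2|b_O(z)|\le4^{h(z)}$. There are three cases.

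Case (1): $h(z)\le1/4$ and $Q$ is injective on $O$. Then $|b_O(z)|\le2^{-1/2}$, so $z$ is within distance $2$ of a regular root $a$ with $Q(a)=\omega$. Since $|V(a)|\le|V(z)|+T+2$, inequality (\ref{chain}) gives $\hd(z,\Zc_1)\le C(m+1)$.

Case (2): $h(z)\le1/4$ and $Q$ is not injective on $O$. Then $|b_0(z)|\le2^{-1/2}$. Let $\Zc_2$ be a maximal $1$-separated subset of $\{|b_0|\le2^{-1/2}\}$. The balls of radius $1/2$ about its points do not overlap, and $|b_0|\le0.82$ on them by the Schwarz--Pick lemma. Apply the Poincar\'e inequality of the hyperbolic plane, $\int_\Ds u^2\de\sigma\le\int_\Ds|\nabla u|^2\de^2z$, to the compactly supported function $u=\max(0.9-|b_0|,0)$. This gives
\[
|\Zc_2|\le C\int_\Ds|b_0'|^2\,\de^2z=C\pi\deg b_0\le CN .
\]

Case (3): $h(z)>1/4$. Then $O\cap\Ts$ is not empty, and its points $x$ satisfy $|Q(x)-Q(z)|\le3T$. Thus $|\im V(z)|\le3T$, and $D(V(z))\ge5T$ forces $\re V(z)\le-4T$. It follows that $Q\le\ell(z)$ on $O\cap\Ts$. For integers $k\ge0$, let $h_k$ be the Poisson integral of the indicator of $\{Q\le-k\}\subset\Ts$. If $-k-1<\ell(z)\le-k$, we have $h_k(z)>1/4$. By Harnack's inequality, $h_k\ge1/8$ on $U(z,1/2)$. Let $\Zc_3$ be a maximal $1$-separated set among all points, for all $m$, that fall in this case. The mean value property gives
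\[
|\Zc_3|\le C\sum_{k\ge0}\int_{|\ell+k|\le2}h_k\,\de\sigma\le C\sum_{k\ge0}e^kh_k(0)\le C\int e^{-Q}=CN .
\]

Take for $\Zc$ the union of $\Zc_1,\Zc_2,\Zc_3$ and their conjugates.
\end{proof}

\begin{lemma}\label{energy}
For every bounded Borel function $g\ge0$ with compact support in $\Cs$,
\[
\left(\int_\Ds g(V)|Q'|^2\,\de^2z\right)^{1/2}\le\left(N\int_\Cs g\,\de^2w\right)^{1/2}+2\left(\int_\Ds g(V)\,\de\sigma\right)^{1/2}.
\]
\end{lemma}

\begin{proof}
The map $V$ is proper from $\Ds$, with the poles of $Q$ removed, to $\Cs$. Its degree is $N$. Indeed, under the homotopy $Q-t\ell$, $0\le t\le1$, the preimages of a nonreal point stay away from $\Ts$, and therefore also from the poles. The Jacobian of $V$ is $J=|Q'|^2-\nabla\re Q\cdot\nabla\ell$, and the degree formula reads $\int_\Ds g(V)J\,\de^2z=N\int_\Cs g\,\de^2w$. Write $X,Y,Z$ for the three square roots in the statement, in order. Since $|Q'|^2\le J+2|Q'|/y$, the Cauchy--Schwarz inequality gives $X^2\le Y^2+2XZ$. Hence $X\le Y+2Z$.
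\end{proof}

By Lemma \ref{cover}, there is $L_0\ge1$, depending only on $q$, such that the balls $U(a,L_0)$, $a\in\Zc$, cover $\Ac_0$. Put $L=2L_0+3$. For a pole $w$ of $r$ and $c\in\Rs$, let $n_w(c)$ be the number of solutions $z\in\Ds$, with multiplicity, of
\begin{equation}\label{roots}
Q(z)=w+c,\qquad-L\le c-\ell(z)\le T+L .
\end{equation}
The leading coefficient $1$ in the next bound is what makes the rate sharp.

\begin{lemma}\label{count}
For every pole $w$ of $r$, we have $\int_\Rs n_w(c)\,\de c\le NT+CN\sqrt T$.
\end{lemma}

\begin{proof}
Let $\eta:\Rs\to[0,1]$ be smooth, equal to $1$ on $[-L,T+L]$ and supported in $[-L-1,T+L+1]$, with $|\eta'|,|\eta''|\le C$. Let $\psi$ be a smooth radial probability density supported in the unit disc, and put $\Gamma=\log|\cdot|-\psi*\log|\cdot|$. Then $\Gamma$ vanishes outside the unit disc, and the integral of $|\Gamma|$ along any line is at most $C$. In the sense of distributions, $\frac1{2\pi}\Delta[\Gamma(Q-w-c)]$ is the counting measure of the zeros of $Q-w-c$ minus $\psi(Q-w-c)|Q'|^2$. Testing against $\eta(c-\ell)$, we obtain
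\[
n_w(c)\le\int_\Ds\eta(c-\ell)\,\psi(Q-w-c)|Q'|^2\,\de^2z+\frac1{2\pi}\int_\Ds\Gamma(Q-w-c)\,\Delta[\eta(c-\ell)]\,\de^2z .
\]
Integrate over $c$, and put $t=c-\ell$, so that $Q-c=V-t$. Both integrands vanish unless $|V-w|\le T+L+2\le2T$. Lemma \ref{model} gives $D(w)>9T$ and $|w|<(M-2)T$, so only $\Ac_0$ contributes.

Since $|\Delta[\eta(c-\ell)]|\le C/y^2$, the second term contributes at most $C\sigma(\Ac_0)\le CN$. The first contributes $\int_\Ds g(V)|Q'|^2\de^2z$, where $g(v)=\int_\Rs\eta(t)\psi(v-w-t)\,\de t$. Here $g\le C$ and $\int_\Cs g\,\de^2v\le T+C$. By Lemma \ref{energy}, this contribution is at most $(\sqrt{N(T+C)}+C\sqrt N)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{majorant}]
Step (1): an extension of $e^{-Q}$ to the disc. Choose smooth functions $\gamma_1,\gamma_2:\Cs\to[0,1]$ with gradients bounded by $1$ as follows. The first equals $1$ for $D(w)\le8T$ and $0$ for $D(w)\ge9T$. The second equals $1$ for $|w|\le\nu/\delta$ and $0$ for $|w|\ge2\nu/\delta$. Define
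\[
F_0(w)=\gamma_1e^{-w}+(1-\gamma_1)\gamma_2\,r(w).
\]
Near the poles of $r$ we have $F_0=r$, and elsewhere $\bar\partial F_0=(e^{-w}-\gamma_2r)\bar\partial\gamma_1+(1-\gamma_1)r\,\bar\partial\gamma_2$. If $D(w)\le9T$ and $|w|\ge\nu/\delta$, then $\re w\ge|w|/2+4\nu$. Lemma \ref{model} therefore gives
\begin{equation}\label{F0}
|\bar\partial F_0|\le3q^\nu\ \hbox{ off the poles},\qquad|F_0|+|\bar\partial F_0|\le2q^\nu e^{-|w|/2}\ \hbox{ for }|w|\ge(M-2)T .
\end{equation}
Also $|F_0|\le e^\nu+|r|$, and $F_0=0$ where $D(w)\ge(M-2)T$.

Let $\chi:\Rs\to[0,1]$ be smooth, supported in $[0,T+1]$ and equal to $1$ on $[1,T]$, with $|\chi'|\le2$ and $\sum_{k\in\Zs}\chi(t+kT)=1$. For a shift $s\in[0,T)$, put
\[
F=\sum_{c\in s+T\Zs}\chi(c-\ell)\,e^{-c}F_0(Q-c).
\]
At each point at most two terms are present. They satisfy $e^{-c}\le1/y$ and $|Q-c-V|\le2T$. Hence $F=e^{-Q}$ where $D(V)<5T$, in particular near $\Ts$, and $F=0$ where $D(V)>MT$. Away from the poles,
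\begin{equation}\label{dbar}
|\bar\partial F|\le\sum_c\left(\chi(c-\ell)\,|(\bar\partial F_0)(Q-c)|\,\frac{|Q'|}{y}+|\chi'(c-\ell)|\,\frac{|F_0(Q-c)|}{y^2}\right).
\end{equation}

Step (2): the choice of poles. Let $b_1$ be the Blaschke product whose zeros are the solutions of (\ref{roots}), where $c$ runs over $s+T\Zs$ and $w$ over the poles of $r$, all with multiplicity. The product is finite, since these solutions lie in $\Ac_0$. Then $b_1r(Q-c)$ is holomorphic where $-L<c-\ell<T+L$.

For $a\in\Zc$, call the pair $(a,c)$ \emph{marked} if $c-\ell(a)$ is within $L_0$ of $[0,1]\cup[T,T+1]$. Any $z\in\Ac_0$ with $\chi'(c-\ell(z))\ne0$ lies in $U(a,L_0)$ for some marked pair $(a,c)$. For a marked pair with $c\in s+T\Zs$, the function $\log^+|b_1r(Q-c)|$ is subharmonic on $U(a,L_0+1)$. On $U(a,L_0)$ it is thus at most $C\,S(a,c)$, where
\[
S(a,c)=\int_{U(a,L_0+1)}\log^+|r(Q-c)|\,\de\sigma .
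\]
The Blaschke factor with zero $a$ has modulus at most $\tanh(L_0/2)<1$ on $U(a,L_0)$. Let $b_2$ be the product of these factors over the marked pairs with $c\in s+T\Zs$, each raised to the power $\lceil C_1(\nu+S(a,c))\rceil$. If $C_1$ is large enough in terms of $q$, then $b=b_1b_2$ satisfies
\begin{equation}\label{seam}
|b\,F_0(Q-c)|\le q^\nu\quad\hbox{at the points of $\Ac_0$ where }\chi'(c-\ell)\ne0 .
\end{equation}

We now average the degrees over $s$. This turns $\sum_{c\in s+T\Zs}$ into $\frac1T\int_\Rs\de c$. By Lemma \ref{count}, the mean of $\deg b_1$ is at most $N\nu(1+C/\sqrt T)$.

For $b_2$, let $w_i$ be the poles of $r$. Lemma \ref{model} and the maximum principle for $r(w)\prod_i(w-w_i)$ on $|w|\le\nu/\delta$ give
\[
\log^+|r(w)|\le\sum_i\log^+\frac{2\nu/\delta}{|w-w_i|},\qquad w\in\Cs .
\]
For fixed $a$, the marked values of $c$ form two intervals of length $2L_0+1$. The integral of $S(a,c)$ over them is therefore at most $C\nu\log\nu$. So the mean of $\deg b_2$ is at most $C|\Zc|\nu\log\nu/T\le CN\log\nu$. We fix a shift for which
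\begin{equation}\label{degb}
\deg b\le N(\nu+C\sqrt\nu).
\end{equation}
Since $Q$ and $r$ have real coefficients, the zeros of $b$, with their multiplicities, are invariant under conjugation.

Step (3): the size of the defect. The function $bF$ is of class $C^1$ on the closed disc. Indeed $b_1$ cancels the poles that come from $r$, and $F_0$ and its gradient decay exponentially at $\infty$, which takes care of the poles of $Q$. Put $\mu=\bar\partial(bF)$. This function has compact support in $\Ds$ and vanishes outside $\bigcup_m\Ac_m$. By (\ref{F0}), (\ref{dbar}) and (\ref{seam}),
\[
|\mu|\le Cq^\nu\left(|Q'|/y+1/y^2\right)\quad\hbox{on }\Ac_0 .
\]
On $\Ac_{m+1}\setminus\Ac_m$ we have $|Q-c|\ge(M-2+m)T$ in the terms present. There the second part of (\ref{F0}) gives the same bound with an extra factor $e^{-mT/2}$.

Lemmas \ref{cover} and \ref{energy} give $\int_{\Ac_m}|Q'|^2\de^2z\le NT^2e^{C(m+1)}$. By the Cauchy--Schwarz inequality, the integral of $|Q'|/y+1/y^2$ over $\Ac_m$ is at most $NTe^{C(m+1)}$. Therefore, for large $T$,
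\begin{equation}\label{mu}
\int_\Ds|\mu(\zeta)|\,e^{\hd(\zeta,\Zc)}\,\de^2\zeta\le Cq^\nu NT\sum_{m\ge0}e^{C(m+1)-mT/2}\le CN\nu q^\nu .
\end{equation}

Step (4): the rational majorant. Let $a(\zeta)$ be a measurable choice of a point of $\Zc$ nearest to $\zeta$. Let $P_a(x)=(1-|a|^2)/|x-a|^2$, $x\in\Ts$, be the Poisson kernel. Define
\[
u(x)=\frac1\pi\int_\Ds\frac{\mu(\zeta)\,\de^2\zeta}{x-\zeta},\qquad
u_0(x)=\frac1\pi\int_\Ds\frac{\mu(\zeta)\,\de^2\zeta}{x-a(\zeta)},\qquad
W(x)=\frac1\pi\int_\Ds|\mu(\zeta)|e^{\hd(\zeta,\Zc)}P_{a(\zeta)}(x)\,\de^2\zeta .
\]
For $x\in\Ts$, Harnack's inequality gives
\[
\left|\frac1{x-\zeta}-\frac1{x-a}\right|=\sinh\frac{\hd(\zeta,a)}2\,\sqrt{P_\zeta(x)P_a(x)}\le e^{\hd(\zeta,a)}P_a(x).
\]
Thus $|u-u_0|\le W$ on $\Ts$. By (\ref{mu}), $\int W\le CN\nu q^\nu$.

Since $\bar\partial u=\mu$, the function $bF-u$ is holomorphic in $\Ds$, and it extends across $\Ts$. Let $R_1$ be the sum of the principal parts of $(bF-u)/b$ in $\Ds$, and put $R_2=R_1+u_0/b$. On $\Ts$, the function $e^{-Q}$ is then the sum of a function holomorphic on the closed disc and of
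\[
R_2+(u-u_0)/b .
\]
The latter is holomorphic for $|x|\ge1$ and vanishes at $\infty$. It is therefore the negative-frequency part of the real function $e^{-Q}$, so
\[
e^{-Q}=N+2\re R_2+2\re\,[(u-u_0)/b]\quad\hbox{on }\Ts .
\]
Hence $R=N+2\re R_2+2W$ satisfies $0\le R-e^{-Q}\le4W$ on $\Ts$, and its relative error is at most $C\nu q^\nu$.

The function $R$ extends to a rational function. Counting multiplicities, its poles are among the zeros of $b(x)\prod_{a\in\Zc}(x-a)$ in $\Ds$ and their reflections in $\Ts$. This collection is invariant under conjugation, so we may replace $R(x)$ by $(R(x)+R(1/x))/2$ without enlarging it. The new $R$ is even and has the same integral. It still majorizes $e^{-Q}$, and $\deg R\le2(\deg b+|\Zc|)\le2N(\nu+C\sqrt\nu)$ by (\ref{degb}).
\end{proof}

\section{Upper bound with the moment constraint}\label{sec:mom}

It remains to enforce (\ref{mom}) at a cost that does not depend on the conditioning of $\Sigma$. We first lower the majorant until its moments fall below the prescribed ones, and then add a rational density that supplies the difference. Both steps use dual functionals of the kind employed in \cite{BGL,GL,Z}.

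\begin{proposition}\label{correct}
Let $\Omega\le\Theta$ be spectral densities, with $\Theta$ rational and $\int(\Theta-\Omega)\le\varepsilon\int\Omega$ for some $\varepsilon>0$. For every integer $k\ge2$ there is a rational spectral density $\Phi$ such that
\[
\int G\Phi G^*=\int G\Omega G^*,\qquad\deg\Phi\le\deg\Theta+2N(k+2),\qquad\int|\Phi-\Omega|\le(8k+12)\,\varepsilon^{\frac k{k+1}}\int\Omega .
\]
\end{proposition}

\begin{proof}
Normalize so that $\int\Omega=1$, and suppose first that $\varepsilon<1$. Let $\Pc_+$ be the cone of nonnegative elements of $\Pc$. For $t\ge0$, put $\phi(t)=1/(1+t^k)$ and $I(t)=\int_0^t\phi(v)\,\de v\le2$. The functional
\[
J(P)=\int\left[\Omega P-\Theta\,I(P)\right]
\]
is continuous on $\Pc_+$ and tends to infinity with $\|P\|$. So it has a minimum point $P$, and
\begin{equation}\label{kkt}
\int(\Omega-\Theta\phi(P))\,\delta P\ge0\quad\hbox{for all }\delta P\in\Pc_+ .
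\end{equation}
From $J(P)\le J(0)=0$ we get $\int\Omega(P-I(P))\le\int(\Theta-\Omega)I(P)\le2\varepsilon$. With $p=\min(P,1)$, we have $P-I(P)\ge p^{k+1}/(2k+2)$ and $1-\phi(P)\le p^k$. H\"older's inequality now yields
\[
\int\Omega(1-\phi(P))\le\left(\int\Omega p^{k+1}\right)^{\frac k{k+1}}\le(4k+4)\,\varepsilon^{\frac k{k+1}} .
\]
Hence $\tilde\Phi=(1-\varepsilon)\Theta\phi(P)$ satisfies
\begin{equation}\label{tilde}
\int|\tilde\Phi-\Omega|\le(4k+6)\,\varepsilon^{\frac k{k+1}} .
\end{equation}
By (\ref{kkt}), $\int(\Omega-\tilde\Phi)\,\delta P\ge\min(\varepsilon,1)\int\Omega\,\delta P$ on $\Pc_+$. If $\varepsilon\ge1$, this inequality and (\ref{tilde}) hold with $\tilde\Phi=0$.

Next minimize $\int[(\Omega-\tilde\Phi)P_0+1/P_0]$ over the strictly positive $P_0\in\Pc$. The sublevel sets are bounded, by the last inequality. They are also closed, by Fatou's lemma, because $\int1/P_0=\infty$ when $P_0\in\Pc_+$ has a zero on $\Ts$. So a minimum point $P_0$ exists. It is interior, and thus
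\[
\int(\Omega-\tilde\Phi-P_0^{-2})\,\delta P=0\quad\hbox{for all }\delta P\in\Pc .
\]
Put $\Phi=\tilde\Phi+P_0^{-2}$, which is a spectral density of the stated degree. The matrix $\int G(\Phi-\Omega)G^*$ is real and symmetric, and the choices $\delta P=G^*\Lambda G$ show that it is zero. The choice $\delta P=1$ gives $\int P_0^{-2}\le\int|\tilde\Phi-\Omega|$. Together with (\ref{tilde}), this proves the error bound.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Choose $q>H$ and $k\ge2$ such that $q^{k/(k+1)}<q_+$. Let $\Sigma$ be feasible, and write $\Phi_\infty=\Psi e^{-Q}$ with $Q\in\Vc$. Apply Theorem \ref{majorant} with $\nu-k-2$ in place of $\nu$. Then $\Theta=\Psi R$ and $\Omega=\Phi_\infty$ satisfy the hypotheses of Proposition \ref{correct} with $\varepsilon=\kappa q^{\nu-k-2}$. We obtain $\Phi\in\Ic_\Sigma$ of degree at most $\deg\Psi+2N\nu$, with relative error at most
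\[
(8k+12)\,\kappa\,q^{(\nu-k-2)k/(k+1)} .
\]
This is at most $\kappa q_+^\nu$ once $\nu$ exceeds a threshold that depends only on $q_+$.
\end{proof}

\begin{remark}
The supremum over $\Sigma$ is essential in the lower bound. For one fixed $\Sigma$, the Taylor polynomials of the exponential, raised by their maximal error, can be used in Proposition \ref{correct}. They give convergence faster than any geometric rate, but with bounds that deteriorate as $\max|Q|$ grows.
\end{remark}

\section{Comparison with the Alpha family of solutions}

The densities (\ref{alpha}) obey the same degree bound $\deg\Psi+2N\nu$ as the approximants in Theorem \ref{main}. An elementary argument gives their error for fixed data, and it confirms the convergence conjectured in \cite[Section 7]{Z}. Write $\Phi_\infty=\Psi e^{-Q}$, and let $\Pi$ be the orthogonal projection onto $\Vc$ for the inner product $\int\Phi_\infty P_1P_2$.

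\begin{proposition}
For fixed $G$, $\Psi$ and feasible $\Sigma$, uniformly on $\Ts$,
\[
\frac{\Phi_\nu}{\Phi_\infty}=1+\frac{Q^2-\Pi(Q^2)}{2\nu}+O(\nu^{-2}).
\]
Unless $Q$ lies in a proper algebraic subset of $\Vc$, the error $\int|\Phi_\nu-\Phi_\infty|$ has exact order $1/\nu$.
\end{proposition}

\begin{proof}
The map $(t,P)\mapsto\Psi(1+tP)^{-1/t}=\Psi e^{-P}(1+tP^2/2+O(t^2))$ is analytic near $(0,Q)\in\Rs\times\Vc$, with values in the continuous functions on $\Ts$. Consider the equations
\[
\int\left[\Psi(1+tP)^{-1/t}-\Phi_\infty\right]\delta P=0\quad\hbox{for all }\delta P\in\Vc .
\]
Their derivative with respect to $P$ at $(0,Q)$ is minus the above inner product, which is nondegenerate. The implicit function theorem gives a solution $P(t)=Q+t\,\Pi(Q^2)/2+O(t^2)$. For $t=1/\nu$ small, the corresponding density has the form (\ref{alpha}) and lies in $\Ic_\Sigma$. So it is $\Phi_\nu$, and the expansion follows.

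The first-order term vanishes exactly when $Q^2\in\Vc$, which is an algebraic condition on $Q$. It cannot hold on all of $\Vc$. Indeed, $\Vc$ has dimension $n>1$ and so contains a nonconstant function, whose repeated squares have unbounded degree.
\end{proof}

Thus the Alpha family needs $\nu$ of order $1/\varepsilon$ to reach accuracy $\varepsilon$ for a single generic covariance. By Theorem \ref{main}, a value of $\nu$ of order $\log(\kappa/\varepsilon)$ suffices for all covariances at once.

\section{Conclusion}

We have determined how far the rational approximation of the scalar MinxEnt spectrum proposed in \cite{Z} can be improved in the relative $L^1$ norm. With the same degree bound and with exact covariance matching, the error of order $1/\nu$ can be replaced by $\kappa(H+o(1))^\nu$, uniformly in the dimension of the bank, its poles and the covariance. For no bank and no prior can the base $H$ be lowered in the worst case, even if the covariance constraint is dropped. The upper bound is an existence result: we have not made $\nu_0$ explicit or given a numerical algorithm. We also do not know whether the factor $\kappa$ can be removed.

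\end{document}
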